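\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newenvironment{stmt}[1]{\par\medskip\noindent{\scshape #1.}\ \slshape}{\par\medskip}

\begin{document}

\begin{center}
\hrule height1pt \vskip 4mm
{\Large\scshape Two-Sided Error Bounds for\\[1mm] Solomonoff Prediction}
\vskip 4mm \hrule height1pt \vskip 5mm
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The deterministic Solomonoff predictor guesses the next symbol of a sequence
over a finite alphabet. For computable distributions, Hutter showed that its
expected number of errors exceeds the number $E$ of the informed predictor by
$O(\sqrt E)$. We strengthen his inequality and obtain $o(\sqrt E)$ whenever
$E\to\infty$. We then determine the excess separately for each computable
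distribution. Up to powers of $\ln n$, one plus the excess after $n$ steps
equals an explicit margin index, which measures the near-ties among the true
conditional probabilities. For a class of computable distributions that
includes the independent ones, the index is the least computable bound up to a
constant factor, and the total excess is finite if and only if the index is
bounded. The lower bounds hold for every universal machine. The constants
depend on the distribution and on the machine.
\end{abstract}

\section{Introduction}\label{int}

Any method for predicting a sequence rests on some assumption about its source.
Solomonoff \cite{Sol64} proposed to average over all programs that could have
produced the data, giving more weight to the short ones. He later proved
\cite{Sol78} that the conditional probabilities of the resulting distribution
$\xi$ approach those of the true distribution $\mu$, provided $\mu$ is
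computable. Hutter \cite{Hut01} turned from probabilities to wrong guesses. Let
$E_{n\Theta_\xi}$ and $E_{n\Theta_\mu}$ be the expected numbers of errors in $n$
steps when one guesses the most likely symbol under $\xi$ and under $\mu$. His
main theorem states that the excess $R_n:=E_{n\Theta_\xi}-E_{n\Theta_\mu}$
satisfies
\begin{equation}\label{old}
  0\;\le\;R_n\;\le\;H_n+\sqrt{4E_{n\Theta_\mu}H_n+H_n^2},
\end{equation}
where the relative entropy $H_n$ is at most $\ln2\cdot K(\mu)+O(1)$.

A related bound of order $\sqrt{nH_n}$ is due to Merhav and Feder \cite{MF98}.
Hutter \cite{Hut03} extended (\ref{old}) from bits to finite alphabets and
bounded losses. For errors he also replaced $H_n$ by a squared Euclidean
distance, and he constructed classes of environments for which the bound is
essentially attained. Yang, Eminyan, Schl\"uter and Ney \cite{YESN24} found the
tight relation between excess error and relative entropy for a single
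classification with constrained Bayes error. Frey, Manton and Zhu \cite{FMZ26}
proved high-probability bounds, and quote $O(\sqrt n)$ as the best known order
in expectation for general bounded losses.

In these tightness results the environment is chosen to suit the bound. They
leave open how many additional errors Solomonoff's predictor makes in a
\emph{given} environment $\mu$. We show that for computable $\mu$ with
$E_{n\Theta_\mu}\to\infty$ the order in (\ref{old}) is never attained, and we
identify the quantity that takes its place.

Section \ref{pre} fixes the notation and collects the known facts we use.

In Section \ref{upper} we prove upper bounds. The first is a family of
inequalities with (\ref{old}) as one endpoint. Its interior members give
$R_n=o(\sqrt{E_{n\Theta_\mu}})$ when $E_{n\Theta_\mu}\to\infty$. We then define
the margin index $\Phi_n\le1+\sqrt{2E_{n\Theta_\mu}}$ and bound $R_n$ in terms
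of it. The separate treatment of small and large margins is borrowed from
classification theory \cite{MT99,AT07}.

Section \ref{lower} contains the main result, a lower bound valid for every
computable $\mu$ and every $n$. It shows that $1+R_n$ and $\Phi_n$ agree up to
powers of $\ln n$. Under a moment condition, which independent sequences
satisfy, a computable $f\ge1$ obeys $R_n=O(f(n))$ exactly when
$\Phi_n=O(f(n))$. The proof uses a change of measure in the spirit of Lai and
Robbins \cite{LR85}: a predictor that must do well in nearby environments has
to pay for this in the true one.

Appendices \ref{AppA}, \ref{AppB} and \ref{AppC} prove the three inequalities on
which the lower bounds rest. Background on Kolmogorov complexity and universal
distributions can be found in \cite{LV08}.

\section{Preliminaries}\label{pre}

Let $\X$ be an alphabet of $N\ge2$ symbols. We write $x_{1:n}=x_1\dots x_n$ and
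$x_{<t}=x_{1:t-1}$, and $\epsilon$ is the empty string. A \emph{semimeasure} is
a function $\rho\ge0$ on strings with $\rho(\epsilon)\le1$ and
$\sum_a\rho(xa)\le\rho(x)$. It is a \emph{measure} if equality holds throughout.
We put $\rho(y|x)=\rho(xy)/\rho(x)$. A function is \emph{enumerable} if it can be
computably approximated from below, and \emph{computable} if it can be computed
to any prescribed accuracy. Unless indicated otherwise, $\Prob$ and $\E$ refer
to the true measure $\mu$, and random variables are considered only on strings
of positive probability.

The prefix complexity $K(j)$ is the length $|p|$ of a shortest program $p$ for
$j$ on a fixed universal prefix machine. We use Kraft's inequality and the
following standard facts \cite{LV08}. For each $\varepsilon>0$ we have
$K(j)\le(1+\varepsilon)\log_2(j+1)+O(1)$. A computable map increases $K$ by at
most a constant. Every enumerable summable sequence $v(j)\ge0$ is
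$O(2^{-K(j)})$; this is the coding theorem.

Solomonoff's $M(x)$ is the probability that a universal monotone machine with
random input prints an extension of $x$. All we need is that $M$ is an
enumerable semimeasure and is \emph{universal}: for each enumerable semimeasure
$\sigma$ there is a $c_0>0$ with $M\ge c_0\sigma$ \cite{ZL70}. As in
\cite{Hut01}, the measure $\xi$ is defined by $\xi(a|x)=M(xa)/\sum_bM(xb)$.
Since $\xi(a|x)\ge M(xa)/M(x)$, we have
\begin{equation}\label{xiM}
  \xi(y|x)\;\ge\;M(xy)/M(x)\qquad\text{and}\qquad\xi(x)\;\ge\;M(x).
\end{equation}
In particular, $\xi\ge w\mu$ with $w=2^{-K(\mu)-O(1)}$ if $\mu$ is computable.

A \emph{rule} $\Theta$ assigns a guess $\Theta(x)\in\X$ to each history $x$. Its
expected number of errors is
$E_{n\Theta}=\sum_{t\le n}\Prob[x_t\ne\Theta(x_{<t})]$. For a measure $\rho$,
the symbol $\Theta_\rho$ denotes any rule that picks an $a$ maximizing
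$\rho(xa)$. Ties may be broken arbitrarily. The \emph{gap} of the symbol $a$ at
time $t$ is
\[
  g_t(a)\;:=\;\max_b\mu(b|x_{<t})-\mu(a|x_{<t}).
\]
With $r_t:=g_t(\Theta(x_{<t}))$, the excess of $\Theta$ is
\[
  R_n(\Theta)\;:=\;E_{n\Theta}-E_{n\Theta_\mu}\;=\;\sum_{t\le n}\E\,r_t .
\]
It is nondecreasing in $n$. We write $R_n=R_n(\Theta_\xi)$ and
$H_n=\E\ln[\mu(x_{1:n})/\xi(x_{1:n})]$.

Let $\Theta=\Theta_\rho$ for a measure $\rho\ge w\mu$. Abbreviate
$y=\mu(\cdot|x_{<t})$ and $z=\rho(\cdot|x_{<t})$, and let $a^*$ and $\hat a$ be
the guesses of $\Theta_\mu$ and $\Theta_\rho$. From $z_{\hat a}\ge z_{a^*}$ we get
\[
  r_t\;=\;y_{a^*}-y_{\hat a}\;\le\;(y_{a^*}-z_{a^*})+(z_{\hat a}-y_{\hat a})
  \;\le\;\|y-z\|_1 .
\]
Pinsker's inequality $\|y-z\|_1^2\le2\sum_ay_a\ln(y_a/z_a)$ and the chain rule
give the estimate behind \cite{Hut01,Hut03}:
\begin{equation}\label{energy}
  \sum_{t\le n}\E\,r_t^2\;\le\;2\,\E\ln\frac{\mu(x_{1:n})}{\rho(x_{1:n})}
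  \;\le\;2\ln w^{-1}.
\end{equation}
This requires $\rho\ge w\mu$ on $\X^n$ only.

Let $h_t=\sum_a(\sqrt{y_a}-\sqrt{z_a})^2$. Hutter and Muchnik
\cite[Lemma~4]{HM07}, using a construction of Vovk, proved that $\rho\ge w\mu$
implies $\E\exp(\frac12\sum_{t\ge1}h_t)\le w^{-1/2}$. By Cauchy--Schwarz,
$\|y-z\|_1^2\le4h_t$. Hence
\begin{equation}\label{expV}
  \E\,e^{V/8}\;\le\;w^{-1/2},\qquad\text{where }V:=\sum_{t\ge1}r_t^2 .
\end{equation}

\section{Upper Error Bounds}\label{upper}

By (\ref{energy}), a guess with gap $g$ adds $g$ to the excess but uses only
$g^2$ of a finite budget. An excess of $\ell$ should therefore be possible when
gaps of size at most $1/\ell$ add up to $\ell$. This suggests the definition
\begin{equation}\label{phi}
  \phi_n\;:=\;\max\Big\{1,\ \max_{a_1,\dots,a_n\in\X}\,
  \min\Big\{\sum_{t\le n}g_t(a_t),\ \frac1{\max_{t\le n}g_t(a_t)}\Big\}\Big\},
\end{equation}
with $1/0=\infty$. This is a function of the observed sequence. If we put
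\[
  S_n(\ell)\;:=\;\sum_{t\le n}\max\{g_t(a):a\in\X,\ g_t(a)\le1/\ell\},
\]
then
\begin{equation}\label{equiv}
  \phi_n\ge\ell\quad\Longleftrightarrow\quad S_n(\ell)\ge\ell
  \qquad\text{for }\ell>1.
\end{equation}
Since $S_n(\ell)\le n/\ell$, we have $1\le\phi_n\le\sqrt n$. We define the
\emph{margin index} $\Phi_n$ and its dispersion $\kappa_n$ by
\[
  \Phi_n:=\E\,\phi_n,\qquad
  \kappa_n:=\E[\phi_n^2]/\Phi_n^2\;\in\;[1,\sqrt n\,].
\]
Neither involves $\xi$. Finally, let $F_n:=E_{n\Theta_\xi}+E_{n\Theta_\mu}$, and
read $0/0$ as $0$.

\begin{stmt}{Theorem 1}
Let $\mu$ and $\xi$ be measures over a finite alphabet with $\xi\ge w\mu$ for
some $w>0$. This covers Solomonoff's $\xi$ and any computable $\mu$. Let $r_t$ be
the gap of the guess of $\Theta_\xi$. Then for all $n\ge1$, $\theta\in[0,1]$,
$\ell>0$ and $\delta\in(0,1)$:
\[
\begin{array}{rl}
 i) & \displaystyle \theta\,\frac{R_n^2}{F_n}
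      +\theta(1-\theta)\sum_{t\le n}\Big(\frac{R_t}{F_t}\Big)^2(F_t-F_{t-1})
      \;\le\;\sum_{t\le n}\E\,r_t^2\;\le\;2H_n,\\[5mm]
 ii) & R_n\;\le\;\E\,S_n(\ell)+2\ell H_n,\\[2mm]
 iii) & \Prob\big[\,\sum_{t\le m}r_t\le(1+4\ln w^{-1}+8\ln\delta^{-1})\,\phi_m
        \text{ for all }m\,\big]\;\ge\;1-\delta,\\[2mm]
 iv) & R_n\;\le\;(1+4\ln w^{-1}+8\ln\kappa_n)\,\Phi_n,\\[2mm]
 v) & \Phi_n\;\le\;1+\sqrt{2E_{n\Theta_\mu}}.
\end{array}
\]
\end{stmt}

\begin{stmt}{Corollary 1}
If in addition $E_{n\Theta_\mu}\to\infty$, then
\[
\begin{array}{rl}
 vi) & R_n\;=\;o\big(\sqrt{E_{n\Theta_\mu}}\big),\\[2mm]
 vii) & \liminf_{n\to\infty}\,R_n\sqrt{\ln E_{n\Theta_\mu}/E_{n\Theta_\mu}}\;=\;0 .
\end{array}
\]
\end{stmt}

At $\theta=1$, relation $(i)$ gives $R_n^2\le2H_n(R_n+2E_{n\Theta_\mu})$, which is
(\ref{old}). It also gives the Euclidean version in \cite{Hut03}, because
$r_t^2\le2\|y-z\|_2^2$. For $0<\theta<1$ it says more. While (\ref{old}) bounds
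$R_n^2/F_n$ at each single time, $(i)$ bounds, in effect, the \emph{sum} of these
ratios over all doublings of $F_n$. The complexity of $\mu$ is paid only once
for all scales together, and this yields the corollary. No prediction scheme
has fewer expected errors than $\Theta_\mu$, so every bound on $R_n$ also bounds
the excess of $\Theta_\xi$ over any other scheme.

Relations $(ii)$--$(iv)$ combine the usual margin argument with (\ref{energy})
and (\ref{expV}). By $(v)$ the index is never of larger order than the square
root, and it can be much smaller. The main reason to state the bounds in terms
of $\phi_n$ is that in this form they have a converse, which is the subject of
the next section.

\medskip\noindent\emph{Proof of Theorem 1.}
Write $\Delta R_t=R_t-R_{t-1}=\E\,r_t$ and $\Delta F_t=F_t-F_{t-1}$. If $r_t>0$,
then $\Theta_\xi$ and $\Theta_\mu$ guess differently, and at least one of them is
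wrong. Hence $\Prob[r_t>0]\le\Delta F_t$. For every real $A$ we have
$2Ar_t-A^2\ind[r_t>0]\le r_t^2$, and therefore
\begin{equation}\label{lin}
  2A\,\Delta R_t-A^2\Delta F_t\;\le\;\E\,r_t^2 .
\end{equation}
For $0\le R\le F$ we have $R^2/F=\max_A(2AR-A^2F)$, with the maximum at $A=R/F$.
Using $A_t:=R_t/F_t$ at both times $t$ and $t-1$ gives
\[
  \frac{R_t^2}{F_t}-\frac{R_{t-1}^2}{F_{t-1}}\;\le\;2A_t\Delta R_t-A_t^2\Delta F_t .
\]
Multiply by $\theta$ and add $\theta(1-\theta)A_t^2\Delta F_t$. The right side
becomes the left side of (\ref{lin}) with $A=\theta A_t$. Summing over $t$ and
using (\ref{energy}) proves $(i)$. This is a weighted form of the telescoping
proof of Hardy's inequality \cite[Ch.~IX]{HLP52}.

If $r_t\le1/\ell$, then $r_t$ is at most the $t$-th term of $S_n(\ell)$. Otherwise
$r_t\le\ell r_t^2$. Thus
\[
  \sum_{t\le n}r_t\;\le\;S_n(\ell)+\ell\sum_{t\le n}r_t^2 ,
\]
and taking expectations proves $(ii)$. For $\ell>\phi_n$ we have $S_n(\ell)<\ell$
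by (\ref{equiv}). Letting $\ell\downarrow\phi_n$ on each sequence gives
\begin{equation}\label{path}
  \sum_{t\le n}r_t\;\le\;(1+V)\,\phi_n\qquad\text{for all }n.
\end{equation}
Now $(iii)$ follows from (\ref{expV}) by Markov's inequality.

For $(iv)$, let $\tilde\E$ be the expectation with density $\psi=\phi_n/\Phi_n$
relative to $\mu$. By Jensen's inequality,
\[
  \tilde\E[V/8]\;=\;\tilde\E\ln(e^{V/8}/\psi)+\tilde\E\ln\psi
  \;\le\;\ln\E\,e^{V/8}+\ln\E\,\psi^2\;\le\;\tfrac12\ln w^{-1}+\ln\kappa_n .
\]
By (\ref{path}), $R_n\le(1+\tilde\E V)\Phi_n$, which gives $(iv)$.

For $(v)$, call a step \emph{$\ell$-close} if some symbol $a$ has a gap in
$(0,1/\ell\,]$. In such a step $1-y_{a^*}\ge y_a\ge y_{a^*}-1/\ell$, so
\begin{equation}\label{close}
  \max_b\mu(b|x_{<t})\;\le\;\tfrac12(1+1/\ell).
\end{equation}
If $\phi_n=\ell>1$, then by (\ref{equiv}) at least $\ell^2$ steps are
$\ell$-close. The conditional error probabilities of $\Theta_\mu$ therefore sum
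to at least $\ell^2(1-1/\ell)/2\ge(\phi_n-1)^2/2$. This bound is trivial if
$\phi_n=1$. Hence $(\Phi_n-1)^2\le\E(\phi_n-1)^2\le2E_{n\Theta_\mu}$. \eop

\noindent\emph{Proof of Corollary 1.}
By $(i)$ with $\theta=\frac12$, the series $\sum_tR_t^2\Delta F_t/F_t^2$
converges. Since $\Delta F_t\le2$, we have
$\Delta F_t/F_t^2\ge1/(F_{t-1}+2)-1/(F_t+2)$. As $R_t$ is nondecreasing and
$F_t\to\infty$,
\[
  \frac{R_n^2}{F_n+2}\;\le\;\sum_{t>n}\frac{R_t^2\,\Delta F_t}{F_t^2}
  \;\longrightarrow\;0 .
\]
Together with $F_n=2E_{n\Theta_\mu}+R_n$ this gives $F_n\sim2E_{n\Theta_\mu}$ and
$(vi)$. If $(vii)$ failed, the terms of the series would eventually be at least
a positive constant times $\Delta F_t/(F_t\ln F_t)$. These have an infinite sum,
because $F_t$ tends to infinity with bounded increments. \eop

\section{Lower Error Bounds}\label{lower}

From now on $\xi$ is Solomonoff's measure. The results above say that
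$\Theta_\xi$ can lose at most about $\Phi_n$. We now show that it does lose
nearly this much. The lower bound is expressed through
\[
  W_n\;:=\;\max_{\ell>0}\ \ell\cdot\Prob[\phi_n\ge\ell]\;\ge\;1 .
\]
The maximum exists because $\phi_n$ takes finitely many values. It is related to
the index by
\begin{equation}\label{WPhi}
  W_n\;\le\;\Phi_n\;\le\;\min\{1+\tfrac12\ln n,\ 8\kappa_n\}\cdot W_n .
\end{equation}
The left inequality is Markov's. The right one follows from
$\Phi_n=1+\int_1^{\sqrt n}\Prob[\phi_n\ge\ell]\,d\ell$ and from the
Paley--Zygmund inequality $\Prob[\phi_n\ge\Phi_n/2]\ge1/(4\kappa_n)$.

We say that $\mu$ has a \emph{fixed profile} if, for each $t$, the sorted list of
the numbers $\mu(a|x_{<t})$, $a\in\X$, is the same for all histories of positive
probability. Which symbol receives which probability may depend on the whole
past. All independent sequences have a fixed profile, whether identically
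distributed or not. In this case $S_n(\ell)$ and $\phi_n$ are not random, so
$W_n=\Phi_n=\phi_n$ and $\kappa_n=1$.

\begin{stmt}{Theorem 2}
Let $\mu$ be a computable measure over an alphabet of $N$ symbols, let $\xi$ be
Solomonoff's measure, and put $C=200N$. There is a $c>0$, depending on $\mu$ and
the reference machines, such that for all integers $n\ge1$ and $j\ge0$ and all
computable functions $f\ge1$:
\[
\begin{array}{rl}
 i) & \text{if }W_n\ge2^j\text{, then }\;1+R_n\ge c\,2^{\,j-CK(j)},\\[2mm]
 ii) & \text{if $\mu$ has a fixed profile and }\Phi_n\ge2^j\text{, then }\;
       1+R_n\ge c\,2^{\,j-K(j)},\\[2mm]
 iii) & \text{if }R_n=O(f(n))\text{, then }\;W_n=O(f(n)).
\end{array}
\]
\end{stmt}

\begin{stmt}{Corollary 2}
Let $\mu$ be computable and $\varepsilon>0$. There are $c_1,c_2>0$, independent
of $n$, for which the following hold.
\begin{itemize}
\item[$iv)$] For all $n\ge2$,
  \[ c_1\,\Phi_n/(\ln n)^{2C+1}\;\le\;1+R_n\;\le\;c_2\,\Phi_n\ln n . \]
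\item[$v)$] If $\kappa_n$ is bounded, then for every computable $f\ge1$,
  \[ R_n=O(f(n))\quad\Longleftrightarrow\quad\Phi_n=O(f(n)). \]
  In particular, $R_\infty<\infty$ if and only if $\Phi_n$ is bounded.
\item[$vi)$] If $\mu$ has a fixed profile, then for all $n\ge1$,
  \[ c_1\,\Phi_n/(1+\ln\Phi_n)^{1+\varepsilon}-1\;\le\;R_n\;\le\;(1+2H_n)\,\Phi_n , \]
  and $R_\infty<\infty$ if and only if $S_\infty(\ell)<\infty$ for some $\ell$.
\end{itemize}
\end{stmt}

Relation $(iv)$ determines the polynomial growth rate of the excess in every
computable environment. That rate does not depend on the universal machine or
on the treatment of ties.

The index is itself computable when $\mu$ is (see the proof of $(iii)$). So $(v)$
says that, under its hypothesis, $\Phi_n$ is the least computable bound on
$1+R_n$ up to a constant factor. There is then no single environment in which
the order of Theorem 1$(iv)$ can be lowered by a computable unbounded factor.

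For computable independent bits with $\gamma_t=|2\,\Prob[x_t=1]-1|$, the
criterion in $(vi)$ is simple. The total excess is finite exactly when there is a
positive threshold such that the $\gamma_t$ below it have a finite sum.

\medskip\noindent\emph{Example.}
Consider the dice game of \cite{Hut01} with dice that wear out. In round $t$ a
dealer selects a favoured bit by some computable rule, and this bit appears with
probability $\frac12(1+t^{-\alpha})$, where $\alpha>0$ is rational. The profile is
fixed and $E_{n\Theta_\mu}\sim n/2$, so (\ref{old}) gives $O(\sqrt n)$ for every
$\alpha$. By Corollary 2$(v)$ the least computable bound is
\[
  \Phi_n\;\asymp\;
  \begin{cases}
    n^{\alpha} & \text{for } 0<\alpha\le\frac12,\\
    n^{1-\alpha} & \text{for } \frac12\le\alpha<1,\\
    \ln n & \text{for } \alpha=1,\\
    1 & \text{for } \alpha>1.
  \end{cases}
\]
Indeed, the minimum in (\ref{phi}) is at most
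$\min\{\sum_{t\le n}t^{-\alpha},\,n^\alpha\}$. This order is attained by choosing
the unfavoured bit exactly for $t>n/2$, or for $t>\sqrt n$ if $\alpha=1$.

For $\alpha\le\frac12$ we can describe the computable lower bounds as well. For
computable nondecreasing $f>0$,
\begin{equation}\label{test}
  f(n)=O(1+R_n)\quad\Longleftrightarrow\quad\sum_nf(n)\,n^{-1-\alpha}<\infty .
\end{equation}
For the forward direction, note that $r_t\in\{0,t^{-\alpha}\}$. Exchanging sums
gives
\[
  \sum_nR_n\,n^{-1-\alpha}\;\le\;(1+1/\alpha)\sum_t\E\,r_t^2\;<\;\infty .
\]
For the converse put $n_j=\lceil2^{(j+2)/\alpha}\rceil$. The computable sequence
$f(n_j)2^{-j}$ is summable by condensation, so it is $O(2^{-K(j)})$. The choice
above shows $\Phi_n\ge n^\alpha/2$, so $n\le n_j$ for
$j=\lfloor\log_2\Phi_n\rfloor$. Theorem 2$(ii)$ now gives
$f(n)\le f(n_j)=O(1+R_n)$.

Condensation also gives $\sum_j2^{-j}(1+R_{n_j})<\infty$, while
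$\Phi_{n_j}\ge2^j$. Any factor that could replace $2^{-K(j)}$ in Theorem 2$(ii)$
must therefore be summable. By the coding theorem, $2^{-K(j)}$ is the largest
enumerable one up to a constant.

At $\alpha=\frac12$ the excess oscillates. It is $o(\sqrt n)$, yet it exceeds
every computable $f=o(\sqrt n)$ infinitely often. It is below $\sqrt n/\ln n$
infinitely often, yet above $\sqrt n/(\ln n)^{1+\varepsilon}$ for all large $n$.

\medskip\noindent\emph{A second example.}
The hypothesis on $\kappa_n$ in $(v)$ cannot be dropped, and the lower bound in
$(iv)$ needs a logarithmic factor. Let $\mu$ run in stages $i=1,2,\dots$, each
opened by a fair bit. After a $0$, only zeros follow forever. After a $1$ comes a
block of $4^i$ independent bits with gap $2^{-i}$, and then the next stage. With
probability $2^{-i-1}$ exactly $i$ blocks occur, and then $\phi_n\ge2^i$ from the
end of block $i$ on. So $\Phi_n$ grows at least like $\ln n$.

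Let $\tilde\mu$ be the computable measure in which all opening bits are $1$.
Inside block $i$ the two measures have the same gaps, and
$\mu(x_{<t})\,r_t=\tilde\mu(x_{<t})\,r_t^2$. Outside the blocks $r_t=r_t^2$.
Applying (\ref{energy}) to $\tilde\mu$ and to $\mu$ shows that $R_\infty<\infty$.

\medskip\noindent\emph{Proof of Theorem 2.}
We use three lemmas, which are proved in the appendices. The first involves no
computability. It provides an alternative environment $\nu$ such that giving any
substantial weight to $\nu$ is costly under $\mu$.

\begin{stmt}{Lemma 1}
Let $\mu$ be a measure and $n,k\ge1$ integers with $W_n\ge2^{Ck}$. There is a
distribution $\nu$ on $\X^n$ such that, for every distribution
$\rho\ge2^{-k}\nu$ on $\X^n$ and every choice of $\Theta_\rho$,
\begin{equation}\label{force}
  R_n(\Theta_\rho)\;\ge\;2^{-Ck}\,W_n .
\end{equation}
\end{stmt}

The second lemma finds such an alternative without being told $n$.

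\begin{stmt}{Lemma 2}
There is an algorithm that takes a program for a measure $\mu$ and integers
$k\ge1$ and $j\ge C(k+1)$. If it halts, it outputs a length $m$ and rational
weights $\sigma\ge0$ on $\X^m$ with sum at most $1$. If $W_n\ge2^j$, then it halts
with $m\le n$, and for every measure $\rho$ with $\rho\ge2^{-k}\sigma$ on $\X^m$
and every choice of $\Theta_\rho$,
\begin{equation}\label{eff}
  R_n(\Theta_\rho)\;\ge\;2^{\,j-C(k+1)-1}.
\end{equation}
\end{stmt}

The third lemma lets the data spell out a program.

\begin{stmt}{Lemma 3}
Let $\mu$ be computable. There is a partial computable map that assigns to
halting programs $p$ of the prefix machine a length $u_p$ and a set
$T_p\subseteq\X^{u_p}$. The sets $T_p$ are pairwise disjoint, their union is
prefix-free, and
\begin{equation}\label{trig}
  \mu(T_p)\;\ge\;2^{-|p|-2}.
\end{equation}
If $\max_{x\in\X^u}\mu(x)\le2^{-|p|-4}$, then the map is defined at $p$ and
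$u_p\le u$.
\end{stmt}

We regard weights on $\X^m$ as a semimeasure, by summing them for shorter strings
and assigning $0$ to longer ones. If the algorithm of Lemma 2 does not halt, or
its input violates $j\ge C(k+1)$, we take its output to be the zero semimeasure.
Let $j(p)$ be the integer printed by the halting program $p$.

\medskip
$(i)$ For $i\ge1$ let $\sigma_{p,i}$ be the output of Lemma 2 for $\mu$, $j(p)$
and $k=|p|+i$. By Kraft's inequality,
\[
  \sum_{i\ge1}\frac1{i(i+1)}\sum_p2^{-|p|}\sigma_{p,i}
\]
is an enumerable semimeasure, so $M$ dominates it with some constant $c_0$. Fix
$i$ with $c_0/(i(i+1))\ge2^{-i}$. By (\ref{xiM}),
$\xi\ge2^{-|p|-i}\sigma_{p,i}$ for all $p$.

Suppose $W_n\ge2^j$. Let $p$ be a shortest program for $j$ and put $k=K(j)+i$. If
$j\ge C(k+1)$, then (\ref{eff}) holds for $\rho=\xi$. Otherwise the right side of
(\ref{eff}) is less than $1$. In both cases
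$1+R_n\ge2^{-C(i+1)-1}\,2^{\,j-CK(j)}$.

\medskip
$(ii)$ Here we arrange that after any $x\in T_p$ the alternative has
\emph{constant} posterior weight. The device of restarting a semimeasure at $x$
with weight $M(x)$ is also used in the bounds on future errors in \cite{CHS07}.

For $x\in T_p$ with $\mu(x)>0$, let $\sigma_{x,k}$ be the output of Lemma 2 for
the measure $\mu(\cdot|x)$ and the integers $j(p)-1$ and $k$. These $x$ can be
enumerated. Let $\hat\sigma_{x,k}$ be the semimeasure obtained by placing the
weight $\sigma_{x,k}(y)$ on the string $xy$. Since the $x$ form a prefix-free
set, $\sum_xM(x)\le1$. Therefore
\[
  \sum_{k\ge1}\frac1{k(k+1)}\sum_xM(x)\,\hat\sigma_{x,k}
\]
is an enumerable semimeasure. As in $(i)$, we can fix one $k$ such that
$M\ge2^{-k}M(x)\hat\sigma_{x,k}$ for all these $x$. By (\ref{xiM}),
\begin{equation}\label{post}
  \xi(y|x)\;\ge\;2^{-k}\sigma_{x,k}(y).
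\end{equation}

Suppose $\Phi_n\ge\ell:=2^j$, and let $p$ be a shortest program for $j$. Finitely
many $j$ can be absorbed into $c$, so we may assume $j-1\ge C(k+1)$ and
$2|p|+8\le\ell^2/2$. Because the profile is fixed, the $\ell$-close steps occur at
fixed times. At least $\ell^2$ of them occur by time $n$. By (\ref{close}), no
symbol has probability above $\frac23$ in such a step. After $2|p|+8$ of them,
every string has probability at most $2^{-|p|-4}$.

Thus $T_p$ is defined, $u_p<n$, and at most $\ell^2/2$ of the $\ell$-close steps
occur by time $u_p$. These contribute at most $\ell/2$ to $S_n(\ell)\ge\ell$. The
steps $u_p+1,\dots,n$ therefore admit guesses whose gaps are at most $1/\ell$ and
sum to at least $\ell/2$. So for each $x\in T_p$ with $\mu(x)>0$, the environment
$\mu(\cdot|x)$ has $W_{n-u_p}\ge2^{j-1}$. By (\ref{post}) and Lemma 2, the
conditional excess of $\Theta_\xi$ after $x$ is at least $2^{\,j-C(k+1)-2}$. With
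(\ref{trig}) we obtain
\[
  R_n\;\ge\;\mu(T_p)\,2^{\,j-C(k+1)-2}\;\ge\;2^{-C(k+1)-4}\,2^{\,j-K(j)} .
\]

$(iii)$ For $A,B\ge0$ we have $\min\{A,1/B\}=A/\max\{1,AB\}$. So $\phi_n(x)$ is
computable on strings with $\mu(x)>0$. Strings of very small probability can be
neglected because $\phi_n\le\sqrt n$, so $\Phi_n$ is computable too. Moreover,
$W_n>2^j$ holds exactly when some nonempty set $D\subseteq\X^n$ of strings of
positive probability has $\mu(D)\min_{x\in D}\phi_n(x)>2^j$. This condition is
semidecidable.

Suppose $W_n/f(n)$ is unbounded. Given $i\ge1$, we can search for and find a pair
$(n_i,j_i)$ with $W_{n_i}>2^{j_i}>2^if(n_i)$. Then $K(j_i)\le2\log_2i+O(1)$, and
$(i)$ gives $1+R_{n_i}\ge c'\,2^i\,i^{-2C}f(n_i)$ for a constant $c'>0$. Since
$f\ge1$, the ratio $R_n/f(n)$ is unbounded. \eop

\noindent\emph{Proof of Corollary 2.}
For the lower bound in $(iv)$, apply Theorem 2$(i)$ with
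$j=\lfloor\log_2W_n\rfloor\le\frac12\log_2n$, and use
$K(j)\le2\log_2(j+1)+O(1)$ and (\ref{WPhi}). The upper bound is Theorem 1$(iv)$
with $\kappa_n\le\sqrt n$. Statement $(v)$ follows from Theorem 1$(iv)$,
Theorem 2$(iii)$ and (\ref{WPhi}).

In $(vi)$, the lower bound is Theorem 2$(ii)$ with
$j=\lfloor\log_2\Phi_n\rfloor$. The upper bound is Theorem 1$(ii)$ with
$\ell\downarrow\Phi_n$. If $S_\infty(\ell)<\infty$, then
$\Phi_n\le\max\{1,\ell,S_\infty(\ell)\}$ by (\ref{equiv}), since $S_n$ is
nonincreasing in $\ell$. Conversely, if $\Phi_n<\ell$ for all $n$, then
$S_\infty(\ell)\le\ell$. Now apply $(v)$. \eop

\section{Conclusions}

In a fixed computable environment with $E_{n\Theta_\mu}\to\infty$, the excess of
deterministic Solomonoff prediction is of smaller order than the square root in
(\ref{old}). Its size is governed by the near-ties among the true conditional
probabilities. For every computable environment, the margin index gives $1+R_n$
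up to powers of $\ln n$. When $\kappa_n$ is bounded, the index is the least
computable bound and decides whether the total excess is finite.

We have not found the best powers of $\ln n$ for general dependent sequences,
nor a finiteness criterion when $\kappa_n$ is unbounded. We have also made no
attempt to optimize $C$ or the dependence of the lower-bound constants on $\mu$.

\appendix

\section{Proof of Inequality (\ref{force})}\label{AppA}

Write $W=W_n=\ell\beta$ with $\beta=\Prob[\phi_n\ge\ell]$, so that $\ell\ge W>1$.
For each history let $a_t$ be a symbol with the largest gap not exceeding
$1/\ell$. Put $\gamma_t=g_t(a_t)$ and $S_t=\gamma_1+\dots+\gamma_t$, with $S_0=0$.
The quantities $a_t$, $\gamma_t$ and $S_t$ are functions of $x_{<t}$. Let
$Q(s)=\Prob[S_n\ge s]$. Then $Q(0)=1$, and $Q(\ell)=\beta$ by (\ref{equiv}). Set
\[
  \eta=2^{-95Nk},\qquad q=1-\eta .
\]

\emph{Choice of a window.}
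We first find a range $[s,s+d]$ that $S_t$, having reached it, almost always
crosses. Let $s_i=Wq\,(q^{-i}-1)$, and let $i_0\ge1$ be least with
$q^{i_0}\le\beta$. Then $q^{i_0-1}\ge\beta$, so $s_{i_0}\le W/\beta=\ell$ and
$Q(s_{i_0})\ge\beta\ge q^{i_0}$.

Let $i\ge0$ be least with $Q(s_{i+1})\ge q^{i+1}$. Then $i+1\le i_0$. Also
$Q(s_i)\le q^i$, by minimality or because $i=0$. Put $s=s_i$ and
$d=s_{i+1}-s_i=\eta Wq^{-i}$. Using $W\ge2^{200Nk}$ and $Q(s)\ge q^{i+1}$, we get
\begin{equation}\label{window}
  2^{105Nk}\le d\le\ell,\qquad Q(s+d)\ge(1-\eta)\,Q(s),\qquad d\,Q(s)\ge\eta W/2 .
\end{equation}

Let $A=\{S_n\ge s\}$ and $\mu_A=\mu(\cdot|A)$. On $A$, let $\tau$ be the first
$t\ge0$ with $S_t\ge s$. The event $A$ is a disjoint union of cylinders
$x_{1:\tau}$, so after time $\tau$ the measures $\mu_A$ and $\mu$ have the same
conditional probabilities. Define the random set of times
\[
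  B\;=\;\{t\le n:\ s\le S_{t-1}\text{ and }S_t\le s+d\}.
\]
Whether $t\in B$ is determined by $x_{<t}$, and $t\in B$ implies $t>\tau$. At most
two steps straddle an endpoint of the window, and each has $\gamma_t\le1$. Hence
\begin{equation}\label{Bsum}
  \sum_{t\in B}\gamma_t\le d\ \text{ always},\qquad
  \sum_{t\in B}\gamma_t\ge d-2\ \text{ if }S_n\ge s+d .
\end{equation}

\emph{The alternative.}
Put $b_t=\sqrt{32k\gamma_t/d}$ for $t\in B$, and $b_t=0$ otherwise. From
$\gamma_t\le1/\ell\le1/d$, (\ref{window}) and (\ref{Bsum}) we obtain
\begin{equation}\label{bt}
  2\gamma_t\le b_t\le1\ \ (t\in B),\qquad\sum_tb_t^2\le32k,\qquad
  \mu(a_t|x_{<t})\ge\frac1N-\frac1d\ge\frac1{2N}.
\end{equation}
Under $\nu$, the string $x_{1:\tau}$ is drawn from $\mu_A$. For $\tau<t\le n$ we
continue with
\[
  \nu(a|x_{<t})\;=\;(1-b_t)\,\mu(a|x_{<t})+b_t\,\ind[a=a_t].
\]
By (\ref{bt}), $\nu$ is a distribution on $\X^n$ that vanishes wherever $\mu_A$
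does.

\emph{The predictor follows the alternative.}
Let $\rho\ge2^{-k}\nu$. For $t\in B$ and $a\ne a_t$,
\[
  \nu(a_t|x_{<t})-\nu(a|x_{<t})\;\ge\;b_t-\gamma_t\;\ge\;b_t/2 .
\]
So in the environment $\nu$, any guess other than $a_t$ has squared gap at least
$b_t^2/4=8k\gamma_t/d$. Let
\[
  Y\;=\;\sum_{t\in B}\gamma_t\,\ind[\Theta_\rho(x_{<t})\ne a_t].
\]
Inequality (\ref{energy}), with $\nu$ as the true distribution, gives
$(8k/d)\,\E_\nu Y\le2k$. By Markov's inequality, the event $G=\{Y<d/2\}$ has
$\nu(G)\ge\frac12$.

\emph{Return to $\mu$.}
Let $Z_t$ be the product of the ratios $\nu(x_u|x_{<u})/\mu(x_u|x_{<u})$ over
$u\in B$ with $u\le t$. Then $Z_n=\nu/\mu_A$. For $t\in B$, summing over symbols
of positive probability,
\[
  \sum_a\frac{\nu(a|x_{<t})^2}{\mu(a|x_{<t})}
  \;=\;1-b_t^2+\frac{b_t^2}{\mu(a_t|x_{<t})}\;\le\;e^{2Nb_t^2}.
\]
Thus $Z_t^2\exp(-2N\sum_{u\le t}b_u^2)$ is a $\mu_A$-supermartingale starting at
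$1$. With (\ref{bt}) this gives $\E_{\mu_A}Z_n^2\le e^{64Nk}$. By Cauchy--Schwarz,
\[
  \mu_A(G)\;\ge\;\nu(G)^2e^{-64Nk}\;\ge\;\tfrac14\,2^{-93Nk}\;\ge\;2\eta ,
\]
where the last step uses $Nk\ge2$.

By (\ref{window}), $\mu_A[S_n<s+d]\le\eta$. The event $G\cap\{S_n\ge s+d\}$
therefore has $\mu$-probability at least $\eta\,Q(s)$. On this event, by
(\ref{Bsum}), the $\mu$-gaps of the guesses of $\Theta_\rho$ sum to at least
\[
  \sum_{t\in B}\gamma_t-Y\;\ge\;d-2-d/2\;\ge\;d/4 .
\]
Gaps are nonnegative everywhere else, so
\[
  R_n(\Theta_\rho)\;\ge\;\eta\,Q(s)\,d/4\;\ge\;\eta^2W/8\;\ge\;2^{-200Nk}\,W .
\]
This proves Lemma 1. \eop

\section{Proof of Inequality (\ref{eff})}\label{AppB}

The construction in Appendix \ref{AppA} compares real numbers and need not be
effective. We use it only to guarantee that an exhaustive search succeeds.

Put $\vartheta=2^{\,j-C(k+1)}$. For $m=1,2,\dots$ the algorithm examines the
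finitely many $\sigma\ge0$ on $\X^m$ whose values are multiples of $1/(2N^m)$
and sum to at most $1$. Call a rule $\Theta$ on histories of length less than $m$
\emph{compatible} with $\sigma$ if some distribution $\rho$ on $\X^m$ satisfies
\[
  \rho\ge2^{-k}\sigma,\qquad
  \rho(x\Theta(x))\ge\rho(xa)\quad\text{for all such histories $x$ and all }a\in\X .
\]
This is a finite system of linear inequalities with rational coefficients, so
compatibility is decidable. There are finitely many rules, and at least one is
compatible. For each rule,
\[
  R_m(\Theta)\;=\;\sum_{t<m}\sum_{x\in\X^t}\big[\max_a\mu(xa)-\mu(x\Theta(x))\big]
\]
is a computable real number. So is the minimum $\Gamma(\sigma)$ of $R_m(\Theta)$
over the compatible rules. The algorithm computes a rational approximation of
$\Gamma(\sigma)$ to accuracy $\vartheta/4$. It halts with output $(m,\sigma)$ as
soon as such an approximation is at least $3\vartheta/4$. In that case
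$\Gamma(\sigma)\ge\vartheta/2$.

Suppose $W_n\ge2^j$. Take $\nu$ from Lemma 1 with $k+1$ in place of $k$, and put
$\sigma(x)=\lceil N^n\nu(x)\rceil/(2N^n)$. These weights sum to at most $1$, and
$\sigma\ge\nu/2$. By (\ref{force}), $\Gamma(\sigma)\ge2^{-C(k+1)}W_n\ge\vartheta$.
The algorithm therefore halts with $m\le n$.

If a measure $\rho$ satisfies $\rho\ge2^{-k}\sigma$ for the output $\sigma$, then
$\Theta_\rho$ is compatible with it. Hence
$R_n(\Theta_\rho)\ge R_m(\Theta_\rho)\ge\vartheta/2$. This proves Lemma 2. \eop

\section{Proof of Inequality (\ref{trig})}\label{AppC}

We use the intervals of arithmetic coding. Let $L(x)$ be the total
$\mu$-probability of the strings of the same length that precede $x$
lexicographically, and let $I_x=[L(x),L(x)+\mu(x)]$. Then $I_{xa}\subseteq I_x$,
and the intervals of the strings of any one length cover $[0,1]$. For a halting
program $p$ put $\lambda=2^{-|p|}$, and let $J_p=(0.p,\ 0.p+\lambda)$, where $0.p$
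is read in binary. These open intervals are pairwise disjoint.

Let $\pi_u=\max_{x\in\X^u}\mu(x)$. Define $u_p$ as the first $u$, if there is
one, for which a computed rational approximation of $\pi_u$ of accuracy
$\lambda/32$ is at most $3\lambda/32$. Then $\pi_{u_p}\le\lambda/8$. If
$\pi_u\le\lambda/16$, then $u_p$ is defined and $u_p\le u$.

Let $T_p$ consist of those $x\in\X^{u_p}$ for which a computed rational
approximation of $L(x)$ of accuracy $\lambda/16$ lies in
$0.p+[\lambda/4,\,3\lambda/4]$. For $x\in T_p$,
\[
  I_x\;\subseteq\;0.p+[3\lambda/16,\ 15\lambda/16]\;\subseteq\;J_p .
\]
If $x\in T_p$ is a prefix of $x'\in T_{p'}$, then the nonempty interval $I_{x'}$
lies in $J_p\cap J_{p'}$. So $p=p'$ and $x=x'$. Hence the sets are disjoint and
their union is prefix-free.

Finally, let $x\in\X^{u_p}$ be such that $I_x$ meets
$0.p+[7\lambda/16,\,11\lambda/16]$. Then $L(x)$ lies in
$0.p+[5\lambda/16,\,11\lambda/16]$, so $x\in T_p$. The intervals $I_x$ with
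$x\in T_p$ thus cover an interval of length $\lambda/4$, and
$\mu(T_p)\ge\lambda/4$. This proves Lemma 3. \eop

\end{document}
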